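\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\title{\bf Linear Convergence of the Variable Bregman Proximal Gradient Method under H\"older Level-set Subdifferential Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Deng, Li and Zhao proved that the variable Bregman proximal gradient (VBPG) method for minimizing $f+g$ converges linearly under a level-set subdifferential error bound with exponent $\gamma\le1$. For larger exponents only sublinear rates have been available. We prove linear convergence for every $\gamma<4/3$ when $f$ has a Lipschitz Hessian and $g$ lies in a class containing the nonconvex piecewise quadratic functions, the $\ell_q$ penalties, the nuclear norm and the usual conic constraints. The limit need not be isolated, locally minimal or strictly complementary. At local minimizers the range grows to $\gamma<3/2$ for piecewise quadratic $g$ and to $\gamma<3$ for smooth objectives. All three thresholds are sharp. The main tool is an alternative: for this class, a convergent VBPG sequence either converges linearly or eventually stays at distance at least $c/k$ from its limit. In particular, every Kurdyka--{\L}ojasiewicz exponent below $2/3$ gives linear convergence. We also show that convergence itself can first fail at $\gamma=2$ in general, and at $\gamma=4$ for minimizers of smooth objectives.
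\end{abstract}

\section{Introduction}
We consider the composite problem
\[
\mbox{(P)}\qquad \min_{x\in\R^n}\ F(x)=f(x)+g(x),
\]
where $f$ is smooth, $g$ is proper and lower semicontinuous (l.s.c.), and neither is assumed convex. Sparse regression, low-rank recovery and conic optimization are typical sources of such problems. The variable Bregman proximal gradient (VBPG) method, which goes back to Cohen \cite{Cohen}, generates iterates by
\begin{equation}\label{vbpg}
x^{k+1}\in\argmin_{x}\Big\{\langle\nabla f(x^k),x-x^k\rangle+g(x)+\frac1{\epsilon^k}D^k(x^k,x)\Big\},
\end{equation}
where the Bregman distance $D^k$ may change at every step. The choice $D^k(x,y)=\frac12\|x-y\|^2$ gives the proximal gradient (PG) method.

Linear convergence of such methods is usually derived from an error bound (EB) of Luo--Tseng type \cite{LT,DL} or from the Kurdyka--{\L}ojasiewicz (K{\L}) property with exponent $1/2$ \cite{AB,FGP,LP}. Zhu, Deng, Li and Zhao \cite{ZDLZ} introduced a weaker condition, the level-set subdifferential EB
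\[
\dist^\gamma(x,[F\le F(\bar x)])\le c_1\dist(0,\partial_PF(x)).
\]
It is required near an accumulation point $\bar x$, at points whose value is slightly above $F(\bar x)$. Their main result \cite[Theorem 3.1 and Proposition 4.2]{ZDLZ} gives $Q$-linear convergence of $\{F(x^k)\}$ and $R$-linear convergence of $\{x^k\}$ when $\gamma\le1$.

The condition was studied further for weakly convex functions in \cite{Bai}. For prox-regular functions, Wang et al.\ \cite[Proposition 3.1]{Wang} showed that it implies the K{\L} property with exponent $\max\{\gamma/(1+\gamma),\gamma/2\}$. For $1<\gamma<2$ this exponent exceeds $1/2$, and the standard analysis \cite{AB,FGP} returns a sublinear rate. The H\"olderian value proximity EB of \cite{ZZZ} has the same dividing line; see \cite{Liu} for a recent account. These results suggest the following question. {\it Does linear convergence really stop at $\gamma=1$?}

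If nothing more is known about $f$ and $g$, it does (Example~\ref{ex1}). We show that for the regularizers in common use it does not, and we find where it stops.
\begin{itemize}
\item[(i)] If $F$ has a semialgebraic model of order $p>2$ (Definition~\ref{def:model}), the conclusion of \cite{ZDLZ} holds for all $\gamma<2-2/p$. When $f$ has a Lipschitz Hessian, every semialgebraic $g$ gives some $p>2$, and the standard regularizers give $p=3$. Larger ranges hold at local minimizers (Theorem~\ref{main}).
\item[(ii)] With a model of order $p$, a convergent VBPG sequence either converges linearly or satisfies $\|x^k-\bar x\|\ge ck^{-1/(p-2)}$ for all large $k$ (Theorem~\ref{alt}). This yields necessary and sufficient conditions for linear convergence of an individual sequence.
\item[(iii)] The new range covers new problems. Example~\ref{ex2} is a polynomial on a polytope for which our theorem applies at a global minimizer, while the hypothesis of \cite{ZDLZ} and the K{\L} property with exponent $1/2$ both fail there.
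\end{itemize}
Table~\ref{tab} collects the thresholds.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Setting & Linear convergence & Finite length\\
\hline
General problem (P) & $\gamma\le1$ \cite{ZDLZ} & $\gamma<2$\\
Model of order $p$ & $\gamma<2-2/p$ & $\gamma<2$\\
$f\in C^{2,1}$, standard regularizers & $\gamma<4/3$ & $\gamma<2$\\
$f\in C^{2,1}$, $g$ piecewise quadratic, local minimizer & $\gamma<3/2$ & $\gamma<2$\\
$F\in C^{3,1}$, local minimizer & $\gamma<3$ & $\gamma<4$\\
\hline
\end{tabular}
\caption{Admissible exponents. All entries are shown to be sharp, except finite length in the fourth row.}\label{tab}
\end{table}

Several ideas come from earlier work. Finite length for $\gamma<2$ follows from known arguments \cite{AB,Wang,ZZZ}, and only its sharpness is new. For smooth dynamics, a gap between fast and slow decay is familiar from center manifold theory. Ghisi, Gobbino and Haraux \cite{GGH} proved such an alternative for evolution equations with a linear principal part. For $C^2$ functions, Rebjock and Boumal \cite{RB} related the Lipschitzian error bounds at minimizers to the Hessian. These approaches rely on a linearization, which VBPG lacks because both the metric and the active piece of $g$ may change forever. We instead compare $F(x)-F(\bar x)$ with powers of $\|x-\bar x\|$ by curve selection, an idea of Kurdyka, Mostowski and Parusi\'nski \cite{KMP}, and combine it with the trapezoidal rule.

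Section~\ref{s2} contains the preliminaries. Section~\ref{s3} proves the alternative, and Section~\ref{s4} applies it to level-set error bounds. Section~\ref{s5} compares the results with known conditions and proves sharpness. Section~\ref{s6} gives sufficient conditions for a model of order $p$ to exist.

\section{Notations and preliminaries}\label{s2}
The letters $C$ and $c$ denote positive constants that may change from line to line. The indicator function of a set $X$ is $\iota_X$. A function is $C^{j,1}$ if its derivatives of order $j$ are Lipschitz continuous.

Let $\psi$ be proper and l.s.c., and let $x\in\dom\psi$. Following \cite{RW}, the Fr\'echet subdifferential $\partial_F\psi(x)$ consists of the vectors $w$ with
\[
\psi(y)\ge\psi(x)+\langle w,y-x\rangle+o(\|y-x\|)\quad\mbox{as }y\to x.
\]
The proximal subdifferential $\partial_P\psi(x)\subset\partial_F\psi(x)$ is defined in the same way with remainder $O(\|y-x\|^2)$. If $\phi$ is differentiable, then $\partial_F(\psi+\phi)=\partial_F\psi+\nabla\phi$. If $x(\cdot)$ and $\psi(x(\cdot))$ are differentiable at $t$, then applying the definition on both sides of $t$ gives
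\begin{equation}\label{chain}
\tfrac{d}{dt}\psi(x(t))=\langle w,x'(t)\rangle\qquad\forall w\in\partial_F\psi(x(t)).
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{A1}
The function $f:\R^n\to\R$ is continuously differentiable, and $\nabla f$ is $L$-Lipschitz on a convex set containing $\dom g$. The function $g$ is proper and l.s.c., and $F$ has bounded level sets.
\end{assumption}

\subsection{Variable Bregman distances and one step of VBPG}
Let $D^k(x,y)=K^k(y)-K^k(x)-\langle\nabla K^k(x),y-x\rangle$. We also assume the following throughout.

\begin{assumption}\label{A2}
Each $K^k$ is $m$-strongly convex with an $M$-Lipschitz gradient. Moreover, $0<\underline\epsilon\le\epsilon^k\le\overline\epsilon$ and $\overline\epsilon L<m$.
\end{assumption}

A VBPG sequence is any sequence satisfying \eqref{vbpg} with $x^0\in\dom g$. Put
\[
a=\tfrac12(m/\overline\epsilon-L)>0,\qquad b=L+M/\underline\epsilon,\qquad s_k=\|x^{k+1}-x^k\|.
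\]
The next lemma is a form of the estimates in \cite[Section 2]{ZDLZ}.

\begin{lemma}\label{step}
The subproblems \eqref{vbpg} are solvable, and for every $k$:
\begin{itemize}
\item[(i)] $F(x^{k+1})+as_k^2\le F(u)+\frac b2\|u-x^k\|^2$ for all $u$;
\item[(ii)] there is $\xi^{k+1}\in\partial_PF(x^{k+1})$ with $\|\xi^{k+1}\|\le bs_k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $h(u)=f(u)-f(x^k)-\langle\nabla f(x^k),u-x^k\rangle-D^k(x^k,u)/\epsilon^k$. Then \eqref{vbpg} minimizes $F-h$. On $\dom g$ we have $a\|u-x^k\|^2\le-h(u)\le\frac b2\|u-x^k\|^2$. This gives solvability and (i).

The gradient of $h$ vanishes at $x^k$ and is $b$-Lipschitz on the convex set of Assumption~\ref{A1}. Since $F(u)-F(x^{k+1})\ge h(u)-h(x^{k+1})$, the vector $\xi^{k+1}=\nabla h(x^{k+1})$ satisfies (ii).
\end{proof}

\subsection{Semialgebraic models}
We use three standard facts about semialgebraic sets \cite{BCR}.
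\begin{itemize}
\item Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic. This applies to the graph of $\partial_F\psi$ when $\psi$ is semialgebraic.
\item A semialgebraic multifunction with nonempty values has a semialgebraic selection.
\item A semialgebraic map $x:(0,t_0)\to\R^N$ has a convergent Puiseux expansion at $0$. Thus, unless it vanishes near $0$, there are a rational $\mu$ and $u\ne0$ with $x(t)=t^\mu(u+o(1))$ and $tx'(t)=t^\mu(\mu u+o(1))$.
\end{itemize}

Given $\psi$, $\bar x\in\dom\psi$ and $\bar w\in\R^n$, we attach to each pair $(x,w)$ with $w\in\partial_F\psi(x)$ the numbers
\[
\varrho=\|x-\bar x\|+\|w-\bar w\|+|\psi(x)-\psi(\bar x)|,\qquad
R=\psi(x)-\psi(\bar x)-\tfrac12\langle w+\bar w,x-\bar x\rangle .
\]
The number $R$ is the error of the trapezoidal rule. It vanishes for quadratic functions.

\begin{definition}\label{def:model}
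Let $p>2$ be rational.
\begin{itemize}
\item[(i)] The function $\psi$ has {\it trapezoidal order $p$} at $(\bar x,\bar w)$ if $|R|\le C\varrho^p$ whenever $\varrho$ is small enough.
\item[(ii)] The function $F$ has a {\it model of order $p$} at $\bar x$ if $F=\Psi+\phi$ near $\bar x$, where $\Psi$ is semialgebraic and has trapezoidal order $p$ at $(\bar x,0)$, and $\phi$ is differentiable with $\phi(\bar x)=0$ and $\|\nabla\phi(x)\|\le C\|x-\bar x\|^{p-1}$.
\end{itemize}
\end{definition}

The function $F$ itself need not be semialgebraic or have the K{\L} property. The second part of the next lemma is the key estimate. It says that subgradients are large in the zone $\|x-\bar x\|^p\ll F(x)-F(\bar x)\ll\|x-\bar x\|^2$.

\begin{lemma}\label{key}
Let $F$ have a model of order $p$ at $\bar x$. There are $C,\delta_0,\sigma>0$ such that the following hold whenever $\Delta:=F(x)-F(\bar x)>0$, $e:=\|x-\bar x\|$ and $\xi\in\partial_FF(x)$.
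\begin{itemize}
\item[(i)] If $e+\|\xi\|+\Delta\le\delta_0$, then $2\Delta\le e\|\xi\|+C(e+\|\xi\|+\Delta)^p$.
\item[(ii)] If $\omega:=\Delta/e^2+e^p/\Delta\le\delta_0$, then $\Delta\le C\omega^\sigma e\|\xi\|$.
\end{itemize}
\end{lemma}
\begin{proof}
We may take $\bar x=0$ and $F(0)=\Psi(0)=0$. We have $\xi-\nabla\phi(x)\in\partial_F\Psi(x)$ and
\begin{equation}\label{rem}
|\phi(x)|+e\|\nabla\phi(x)\|\le Ce^p .
\end{equation}
Statement (i) follows from \eqref{rem} and the trapezoidal order of $\Psi$.

For (ii) we first treat $\Psi$. Where $\Psi(x)>0$, put $\omega_\Psi(x)=\Psi(x)/\|x\|^2+\|x\|^p/\Psi(x)$. Since $\omega_\Psi(x)\ge2\|x\|^{(p-2)/2}$, a small value of $\omega_\Psi$ forces $x$ to be small. The function
\[
\chi(t)=\inf\big\{\|x\|\|\zeta\|/\Psi(x):\ \Psi(x)>0,\ \zeta\in\partial_F\Psi(x),\ \omega_\Psi(x)=t\big\}\in[0,\infty]
\]
is semialgebraic. We claim that $\chi(t)\to\infty$ as $t\downarrow0$.

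If not, $\chi$ is bounded near $0$. We can then select a semialgebraic curve $(x(t),\zeta(t))$ with $\zeta\in\partial_F\Psi(x)$, $\omega_\Psi(x)=t$ and $\|x\|\|\zeta\|\le C\Psi(x)$. Along it,
\[
\Psi(x)\le t\|x\|^2,\qquad \|x\|^p\le t\Psi(x),\qquad\|\zeta\|\le Ct\|x\|.
\]
Hence $\varrho=O(\|x\|)$, and the trapezoidal order gives $\langle\zeta,x\rangle=(2+o(1))\Psi(x)$. Write $x(t)=t^\mu(u+o(1))$ and $\Psi(x(t))=t^\lambda(\kappa+o(1))$ with $u\ne0$ and $\kappa>0$. By \eqref{chain},
\[
(\lambda+o(1))\Psi(x)=\langle\zeta,tx'\rangle=\mu\langle\zeta,x\rangle+o(\|x\|\|\zeta\|)=(2\mu+o(1))\Psi(x).
\]
So $\lambda=2\mu$ and $\Psi(x)/\|x\|^2\to\kappa/\|u\|^2>0$. This contradicts $\Psi(x)\le t\|x\|^2$ and proves the claim.

Near $0$, the function $\chi$ is either identically infinite or has a Puiseux expansion. In both cases $\chi(t)\ge t^{-\sigma}$ for some $\sigma>0$ and all small $t$. That is,
\begin{equation}\label{keyPsi}
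\Psi(x)\le\omega_\Psi(x)^\sigma\|x\|\|\zeta\|\quad\mbox{if $\zeta\in\partial_F\Psi(x)$ and $\omega_\Psi(x)$ is small.}
\end{equation}
Now let $\omega$ be small. Then $e$ is small, and the right side of \eqref{rem} is at most $C\omega\Delta$. Hence $\Delta/2\le\Psi(x)\le2\Delta$ and $\omega_\Psi(x)\le2\omega$. Taking $\zeta=\xi-\nabla\phi(x)$ in \eqref{keyPsi} gives
\[
\Delta/2\le(2\omega)^\sigma\big(e\|\xi\|+C\omega\Delta\big).
\]
For small $\delta_0$ the last term can be absorbed on the left.
\end{proof}

\subsection{Piecewise quadratic functions}
We call $\psi$ {\it piecewise quadratic} if $\psi=\min_{1\le i\le N}(q_i+\iota_{P_i})$, where the $q_i$ are polynomials of degree at most two and the $P_i$ are convex polyhedra. Neither convexity nor continuity is required. Examples are the $\ell_1$, $\ell_0$, SCAD and MCP penalties, and the indicator functions of polyhedra and of sparsity constraints. Part (ii) below is a two-sided form of a known K{\L} inequality; compare \cite{LT,LP}.

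\begin{lemma}\label{plq}
Let $\psi$ be piecewise quadratic, $w\in\partial_F\psi(x)$, and let $\varrho$ be small enough. Then {\rm(i)} $R=0$, and {\rm(ii)} if $\bar w=0$, then $|\psi(x)-\psi(\bar x)|\le C\|w\|^2$.
\end{lemma}
\begin{proof}
For a closed face $\Phi$ of $P_i$, let $N_\Phi$ be the normal cone of $P_i$ on the relative interior of $\Phi$. Consider the polyhedron $\Gamma=\{(x,w):x\in\Phi,\ w-\nabla q_i(x)\in N_\Phi\}$. Since $N_\Phi$ is orthogonal to $\Phi-\Phi$,
\begin{equation}\label{exact}
q_i(x)-q_i(x')=\tfrac12\langle w+w',x-x'\rangle\qquad\forall(x,w),(x',w')\in\Gamma.
\end{equation}
Let $w\in\partial_F\psi(x)$, and let $i$ attain the minimum at $x$. Then $w\in\partial_F(q_i+\iota_{P_i})(x)$, so $(x,w)$ lies in one of the sets $\Gamma$ attached to $i$. There are finitely many sets $\Gamma$, and all are closed. For small $\varrho$ we therefore have $(\bar x,\bar w)\in\Gamma$ and $q_i(\bar x)=\psi(\bar x)$. Now \eqref{exact} gives (i).

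If $\bar w=0$, the slice $\{x':(x',0)\in\Gamma\}$ is a nonempty polyhedron. By Hoffman's bound \cite{Hoffman} it contains a point $x'$ with $\|x-x'\|\le C\|w\|$. By \eqref{exact}, $q_i(x')=q_i(\bar x)$ and $|q_i(x)-q_i(x')|\le C\|w\|^2$.
\end{proof}

\section{Convergence analysis of VBPG}\label{s3}
Let $\{x^k\}$ be a VBPG sequence. By Lemma~\ref{step}(i) with $u=x^k$, its values decrease, so the sequence is bounded. Fix an accumulation point $\bar x$ and write
\[
\bar F=F(\bar x),\qquad \Delta_k=F(x^k)-\bar F,\qquad e_k=\|x^k-\bar x\|.
\]

\begin{proposition}\label{basic}
We have $\Delta_k\downarrow0$, $s_k\to0$, $0\in\partial_PF(\bar x)$, and
\begin{equation}\label{desc}
as_k^2\le\Delta_k-\Delta_{k+1}\le\Delta_k .
\end{equation}
\end{proposition}
\begin{proof}
Lower semicontinuity gives $\Delta_k\ge0$, and Lemma~\ref{step}(i) with $u=x^k$ gives \eqref{desc}. Passing to the limit in Lemma~\ref{step}(i) along a subsequence converging to $\bar x$, we get
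\[
\bar F\le\lim_kF(x^k)\le F(u)+\tfrac b2\|u-\bar x\|^2\qquad\forall u.
\]
This shows that $0\in\partial_PF(\bar x)$. The choice $u=\bar x$ gives $\Delta_k\to0$.
\end{proof}

We say that the sequence {\it converges linearly} if there is $\beta\in(0,1)$ with $\Delta_{k+1}\le\beta\Delta_k$ and $e_k\le C\beta^{k/2}$ for all large $k$. This is the conclusion of \cite[Theorem 3.1]{ZDLZ}. If $\Delta_k=0$ for some $k$, then the sequence is eventually constant by \eqref{desc} and converges linearly. In the proofs of this section and the next we therefore assume that $\Delta_k>0$ for all $k$.

\begin{definition}[Value proximity error bound \cite{ZDLZ,ZZZ}]
The sequence satisfies the {\it VP-EB with exponent $\theta\in[\frac12,1)$} at $\bar x$ if there are $\kappa,\eta>0$ such that $\Delta_{k+1}^\theta\le\kappa s_k$ for all large $k$ with $e_{k+1}<\eta$.
\end{definition}

The condition used in \cite{ZDLZ} is the case $\theta=1/2$. The next result is the standard argument of \cite{AB}.

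\begin{proposition}[Finite length]\label{length}
Under the VP-EB with exponent $\theta$, we have $\sum_ks_k<\infty$, $x^k\to\bar x$, and
\begin{equation}\label{tail}
e_k\le C\Delta_k^{1-\theta}\quad\mbox{for all large }k.
\end{equation}
If $\theta=1/2$, the convergence is linear. If $\theta>1/2$, then $\Delta_k=O(k^{-1/(2\theta-1)})$.
\end{proposition}
\begin{proof}
Let $k$ be so large that $\Delta_k\le1$ and $s_k<\eta/2$, and suppose that $e_k<\eta/2$. Then
\begin{equation}\label{tele}
s_k\le C\big(\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\big).
\end{equation}
Indeed, if $\Delta_{k+1}\ge\Delta_k/2$, then $s_k\ge c\Delta_k^\theta$. So \eqref{desc} gives $s_k\le C\Delta_k^{-\theta}(\Delta_k-\Delta_{k+1})$, and \eqref{tele} follows by concavity. If $\Delta_{k+1}<\Delta_k/2$, it follows from $s_k\le C\Delta_k^{1/2}\le C\Delta_k^{1-\theta}$.

Choose a large $k_0$ with $e_{k_0}+C\Delta_{k_0}^{1-\theta}<\eta/2$. By induction, $e_k<\eta/2$ and \eqref{tele} hold for all $k\ge k_0$. Summation gives finite length, convergence and \eqref{tail}.

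Finally, $\Delta_k-\Delta_{k+1}\ge a\kappa^{-2}\Delta_{k+1}^{2\theta}$. For $\theta=1/2$, this and \eqref{tail} give linear convergence. For $\theta>1/2$, the same two cases as above give $\Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}\ge c$, and the rate follows.
\end{proof}

We now show that a whole range of the rates allowed by Proposition~\ref{length} never occurs.

\begin{theorem}[Fast--slow alternative]\label{alt}
Suppose that $x^k\to\bar x$ and that $F$ has a model of order $p$ at $\bar x$. Then exactly one of the following holds.
\begin{itemize}
\item[(a)] The VP-EB holds with exponent $1/2$, and the sequence converges linearly.
\item[(b)] For all large $k$, we have $0<\Delta_k\le Ce_k^p$ and $e_k\ge ck^{-1/(p-2)}$.
\end{itemize}
\end{theorem}
\begin{proof}
The two cases clearly exclude each other. Let $\delta_0$ and $\sigma$ be as in Lemma~\ref{key}. We choose $\delta>0$ in Step 1, where all constants $C$ are independent of $\delta$ and $k$.

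{\it Step 1: the intermediate zone is crossed with little movement.} We show that the following holds for small $\delta$. If $\Delta_k\le\delta r^2$, where $r=e_k$, and $j\ge k$ is the first index with $\Delta_j\le r^p/\delta$, then
\begin{equation}\label{cross}
\|x^i-x^k\|\le r/4\qquad\mbox{for }k\le i\le j.
\end{equation}
Take $\delta\le\min\{a/16,\,2^{-p-2}\delta_0\}$. By \eqref{desc}, $s_i\le r/4$ for all $i\ge k$. Put
\[
\lambda_i=\Delta_i/r^2,\qquad \tau=r^{p-2},\qquad \varphi(\lambda)=\lambda^\sigma+(\tau/\lambda)^\sigma .
\]
Let $k\le i<j$, so that $\tau/\delta<\lambda_i\le\delta$. Assume inductively that \eqref{cross} holds up to the index $i$. Then $r/2\le e_{i+1}\le2r$.

Suppose first that $\lambda_{i+1}\ge\lambda_i/2$. At the point $x^{i+1}$ we have
\[
\omega\le2^{p+1}(\lambda_i+\tau/\lambda_i)\le\delta_0.
\]
Lemmas~\ref{key}(ii) and~\ref{step}(ii) give $\Delta_i\le2\Delta_{i+1}\le Cr\varphi(\lambda_i)s_i$. Also $\varphi\ge2^{-\sigma}\varphi(\lambda_i)$ on $[\lambda_i/2,\lambda_i]$. Hence
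\[
s_i\le\frac{\Delta_i-\Delta_{i+1}}{as_i}\le Cr\varphi(\lambda_i)\frac{\lambda_i-\lambda_{i+1}}{\lambda_i}\le Cr\int_{\lambda_{i+1}}^{\lambda_i}\varphi(\lambda)\frac{d\lambda}\lambda .
\]
These intervals of integration do not overlap, and they lie in $[\tau/(2\delta),\delta]$. The integral over that interval is at most $(\delta^\sigma+(2\delta)^\sigma)/\sigma$. So the steps of this kind have total length at most $Cr\delta^\sigma$.

If instead $\lambda_{i+1}<\lambda_i/2$, we use $s_i\le r\sqrt{\lambda_i/a}$. Along such indices $\lambda_i$ decreases geometrically, so these steps have total length at most $Cr\sqrt\delta$.

Altogether, $\|x^{i+1}-x^k\|\le Cr(\delta^\sigma+\sqrt\delta)$. We fix $\delta$ so that this is at most $r/4$, which closes the induction.

{\it Step 2: the fast case.} Suppose that $\Delta_k>\delta e_k^2$ for all large $k$. Lemmas~\ref{key}(i) and~\ref{step}(ii) give
\[
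2\Delta_{k+1}\le bs_k\sqrt{\Delta_{k+1}/\delta}+C\big(\Delta_{k+1}^{p/2}+s_k^p\big).
\]
Since $p>2$, Young's inequality yields $\Delta_{k+1}\le Cs_k^2$ for large $k$. By Proposition~\ref{length}, (a) holds.

{\it Step 3: the slow regime persists.} Otherwise we can choose $k_0$ with $\Delta_{k_0}\le\delta e_{k_0}^2$ and $4^pe_k^{p-2}\le\delta^2$ for all $k\ge k_0$. Suppose that $k_l\ge k_0$ satisfies $\Delta_{k_l}\le\delta r_l^2$, where $r_l=e_{k_l}$. Let $k_{l+1}$ be the first index $k>k_l$ with $\|x^k-x^{k_l}\|>r_l/2$. It exists because $x^k\to\bar x$.

The steps after $k_l$ have length at most $r_l/4$, so $r_{l+1}\ge r_l/4$. By \eqref{cross}, the index $j$ of Step 1 precedes $k_{l+1}$. Therefore
\[
\Delta_{k_{l+1}}\le r_l^p/\delta\le4^pr_{l+1}^p/\delta\le\delta r_{l+1}^2,
\]
and the construction continues indefinitely. For $l\ge1$ and $k_l\le k<k_{l+1}$ we have $e_k\ge r_l/2$. Hence
\[
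\Delta_k\le\Delta_{k_l}\le C_1e_k^p,\qquad C_1=8^p/\delta .
\]

{\it Step 4: the lower bound.} By Step 3 and \eqref{desc}, there is $k_*\ge k_1$ with $s_k\le e_k/2$ for $k\ge k_*$. Let $N>k_*$ satisfy $e_N<e_{k_*}/2$, and let $k\in[k_*,N)$ be the last index with $e_k>2e_N$. Then $e_k\le2e_{k+1}\le4e_N$. By the Cauchy--Schwarz inequality and \eqref{desc},
\[
e_k/2\le\|x^N-x^k\|\le\sqrt{N\Delta_k/a}\le\sqrt{NC_1/a}\;e_k^{p/2}.
\]
Thus $(4e_N)^{p-2}\ge e_k^{p-2}\ge a/(4C_1N)$, which proves (b).
\end{proof}

\begin{theorem}[Necessary and sufficient conditions for linear convergence]\label{iff}
Let $F$ have a model of order $p$ at the accumulation point $\bar x$. The following are equivalent.
\begin{itemize}
\item[(i)] The sequence converges linearly to $\bar x$.
\item[(ii)] The VP-EB holds at $\bar x$ with some exponent $\theta<1-1/p$.
\item[(iii)] $x^k\to\bar x$ and $\liminf_kk^{1/(p-2)}e_k=0$.
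\end{itemize}
\end{theorem}
\begin{proof}
Clearly (i) implies (iii). Condition (iii) excludes case (b) of Theorem~\ref{alt}, so it implies (i) and (ii). Under (ii), Proposition~\ref{length} gives $x^k\to\bar x$ and $e_k^p\le C\Delta_k^{p(1-\theta)}=o(\Delta_k)$. This also excludes case (b), so (i) holds.
\end{proof}

\section{Level-set error bounds and linear convergence beyond exponent one}\label{s4}
\begin{definition}[Level-set subdifferential EB \cite{ZDLZ}]
The function $F$ satisfies the {\it level-set subdifferential EB with exponent $\gamma>0$} at $\bar x$ if there are $c_1,\eta,\nu>0$ such that
\[
\dist^\gamma(x,[F\le\bar F])\le c_1\dist(0,\partial_PF(x))
\]
whenever $\|x-\bar x\|<\eta$ and $\bar F<F(x)<\bar F+\nu$. Here $[F\le\bar F]=\{x:F(x)\le\bar F\}$.
\end{definition}

The condition becomes weaker as $\gamma$ grows. We can now state the main result. Case (a) is the theorem of \cite{ZDLZ}.

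\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\bar x$ be an accumulation point of a VBPG sequence. Suppose that $F$ satisfies the level-set subdifferential EB with exponent $\gamma$ at $\bar x$.
\begin{itemize}
\item[(i)] If $\gamma<2$, the sequence has finite length and converges to $\bar x$. For $1<\gamma<2$,
\[
\Delta_k=O\big(k^{-1/(\gamma-1)}\big),\qquad e_k=O\big(k^{-(2-\gamma)/(2\gamma-2)}\big).
\]
\item[(ii)] The sequence converges linearly in each of the following cases.
\begin{itemize}
\item[(a)] $\gamma\le1$.
\item[(b)] $F$ has a model of order $p$ at $\bar x$, and $\gamma<2-2/p$.
\item[(c)] $f$ is $C^{2,1}$ near $\bar x$, $g$ is piecewise quadratic, $\bar x$ is a local minimizer, and $\gamma<3/2$.
\item[(d)] $F$ is $C^{3,1}$ near $\bar x$, $\bar x$ is a local minimizer, and $\gamma<3$.
\end{itemize}
\item[(iii)] If $F$ is $C^{3,1}$ near $\bar x$, $\bar x$ is a local minimizer, and $\gamma<4$, then the sequence has finite length and converges to $\bar x$.
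\end{itemize}
\end{theorem}
\begin{proof}
Let $k$ be large and $e_{k+1}$ small. We abbreviate $x=x^{k+1}$, $\xi=\xi^{k+1}$, $\Delta=\Delta_{k+1}$, $e=e_{k+1}$ and $s=s_k$. Let $z$ be a point of $[F\le\bar F]$ nearest to $x$, and put $d=\|x-z\|$. Then $d\le e$ and $\|z-\bar x\|\le2e$. The error bound and Lemma~\ref{step}(ii) give
\begin{equation}\label{ds}
d\le Cs^{1/\gamma}.
\end{equation}

{\it Statement (i) and cases (a), (b).} Lemma~\ref{step}(i) with $u=z$ gives $\Delta\le b(s^2+d^2)$. By \eqref{ds}, the VP-EB holds with $\theta=\max\{1,\gamma\}/2$. Proposition~\ref{length} now gives (i) and (a). In case (b) we have $\theta<1-1/p$, so Theorem~\ref{iff} applies.

From now on we may assume that $\gamma>1$ and that $\bar x$ is a local minimizer. Then $F(z)=\bar F$, and $z$ is a local minimizer as well.

{\it Case (c).} Write $F=\Psi+\phi$, where $\Psi$ is the sum of $g$ and the quadratic Taylor polynomial of $f$ at $\bar x$. Then $\Psi$ is piecewise quadratic and $\|\nabla\phi(y)\|\le C\|y-\bar x\|^2$ near $\bar x$. We have $\xi-\nabla\phi(x)\in\partial_F\Psi(x)$ and $-\nabla\phi(z)\in\partial_F\Psi(z)$. Lemma~\ref{plq}(ii), applied at both points, gives
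\[
|\Psi(x)-\bar F|\le C(s^2+e^4),\qquad|\phi(z)|=|\Psi(z)-\bar F|\le Ce^4 .
\]
Since $|\phi(x)-\phi(z)|\le Ce^2d$, we obtain
\begin{equation}\label{boot}
\Delta\le C\big(s^2+e^2s^{1/\gamma}+e^4\big).
\end{equation}
Suppose that the VP-EB holds with some $\theta\in(1/2,\gamma/2]$; we know this for $\theta=\gamma/2$. By \eqref{tail}, $e\le C\Delta^{1-\theta}$. As $\theta<3/4$, we have $e^4=o(\Delta)$, and \eqref{boot} becomes
\[
\Delta\le C\big(s^2+\Delta^{2-2\theta}s^{1/\gamma}\big).
\]
So the VP-EB also holds with the exponent $\max\{1/2,\gamma(2\theta-1)\}$. Moreover,
\[
\theta-\gamma(2\theta-1)=\gamma-(2\gamma-1)\theta\ge\gamma(3-2\gamma)/2>0 .
\]
After finitely many repetitions the exponent is $1/2$, and Proposition~\ref{length} applies.

{\it Statement (iii).} Put $\varphi(t)=F(z+t(x-z))-\bar F$ for $0\le t\le2$. Then $\varphi\ge0$ and $\varphi(0)=\varphi'(0)=0$. Taylor's formula gives numbers $A,B$ with
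\[
\varphi(t)=At^2+Bt^3+O(d^4),\qquad\varphi'(t)=2At+3Bt^2+O(d^4).
\]
Consequently,
\[
\Delta=\varphi(1)=\varphi'(1)-\tfrac14\varphi(2)+O(d^4)\le d\|\xi\|+Cd^4\le C\big(s^{1+1/\gamma}+s^{4/\gamma}\big).
\]
For $\gamma<4$ this is the VP-EB with $\theta=\max\{\gamma/(1+\gamma),\gamma/4\}<1$. Proposition~\ref{length} proves (iii).

{\it Case (d).} The exponent just found is below $3/4$ when $\gamma<3$. So \eqref{tail} gives $e^4=o(\Delta)$. Let $H=\nabla^2F(\bar x)$, and write $x-\bar x=u+w$ with $w\in\ker H$ and $u\perp\ker H$. By local minimality, the cubic Taylor term of $F$ at $\bar x$ vanishes on $\ker H$. Its value at $x-\bar x$ is therefore $O(\|u\|e^2)$, and $\Delta\le C(\|u\|^2+e^4)$. From $\xi=Hu+O(e^2)$ we get $\|u\|\le C(s+e^2)$. Hence $\Delta\le C(s^2+e^4)$, and so $\Delta\le Cs^2$ for large $k$. Proposition~\ref{length} completes the proof.
\end{proof}

\section{Connections with known error bounds and sharpness}\label{s5}
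\subsection{The K{\L} property}
Recall that $F$ has the K{\L} property with exponent $\alpha\in[0,1)$ at $\bar x$ if $(F(x)-\bar F)^\alpha\le C\|\xi\|$ for all limiting subgradients $\xi$ at points $x$ near $\bar x$ with $\bar F<F(x)<\bar F+\nu$. The results of \cite{AB,FGP} give linear convergence for $\alpha\le1/2$.

\begin{corollary}\label{KL}
Suppose that, at an accumulation point of a VBPG sequence, $F$ has a model of order $p$ and the K{\L} property with exponent $\alpha<1-1/p$. Then the sequence converges linearly.
\end{corollary}
\begin{proof}
By Lemma~\ref{step}(ii), the VP-EB holds with exponent $\max\{\alpha,1/2\}$. Apply Theorem~\ref{iff}.
\end{proof}

\subsection{Examples}
In the examples, $g$ is the indicator function of a polytope, and the method is PG with a fixed step size $\epsilon<1/L$. We write $d$ for the distance from the point under consideration to $[F\le\bar F]$.

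\begin{example}[The thresholds $1$, $2-2/p$ and $3$]\label{ex1}
Let $p>2$ and $f(w,u)=|w|^p-u^2$ on $[0,1]\times[-1,1]$, with $\bar x=0$. For rational $p$, the function $\Psi=g-u^2$ is a model of order $p$ by Lemma~\ref{plq}. For $p=3$ we may replace $|w|^3$ by $w^3$, so that $f$ is a polynomial.

Where $F>0$ near $0$, we have $d\le w^{p/2}$ and $\|\nabla f\|\ge pw^{p-1}$. So the level-set subdifferential EB holds with $\gamma=2-2/p$, and the K{\L} property holds with $\alpha=1-1/p$. Started at $(w_0,0)$ with $w_0>0$, PG gives $w_{k+1}=w_k-\epsilon pw_k^{p-1}$. Hence $e_k$ has exact order $k^{-1/(p-2)}$, and $\Delta_k$ has exact order $k^{-p/(p-2)}$.

Thus case (b) of Theorem~\ref{main}, the lower bound in Theorem~\ref{alt}, and Corollary~\ref{KL} are sharp. As $p$ varies, $\gamma$ covers $(1,2)$. So case (a) and both rates in Theorem~\ref{main}(i) are sharp as well.

For case (d), take $f(w)=w^4$ on $[-1,1]$. Then $\gamma=3$, and $e_k$ has exact order $k^{-1/2}$.
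\end{example}

\begin{example}[A problem not covered before, and the threshold $3/2$]\label{ex2}
On the polytope $\{|u|\le1,\ 0\le v\le1,\ 0\le y\le t\le1\}$ let
\[
f(u,v,t,y)=(1+v)u^2+(t-A)^2+(t-y)(t+y+B),
\]
where $(A,B)=(v^4,v^5)$ or $(A,B)=(v^2,0)$. The origin is a global minimizer, and $[F\le0]=\{u=0,\ t=y=A(v)\}$.

Consider a point near the origin, and let $r=\dist(0,\partial_PF)$ at this point. For every feasible direction $h$ we have $r\|h\|\ge-\langle\nabla f,h\rangle$. Testing the $u$-direction gives $r\ge2|u|$. If $y=t$, moving $t$ and $y$ together gives $r\ge\sqrt2\,|t-A|$, so $d\le Cr$. If $y<t$, moving $t$ alone and increasing $y$ alone give
\begin{equation}\label{exb}
r\ge|4t-2A+B|,\qquad r\ge2y+B,\qquad\mbox{and hence}\quad d\le C(r+A).
\end{equation}

(a) Let $(A,B)=(v^4,v^5)$. In \eqref{exb} we have $A=B^{4/5}\le r^{4/5}$, so the error bound holds with $\gamma=5/4$. By Theorem~\ref{main}, every VBPG sequence accumulating at the origin converges linearly.

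At the points $(0,v,(2A-B)/4,0)$, however, we have $r=O(v^5)$, $d\ge cv^4$ and $F\ge cv^8$. So the error bound fails for every $\gamma<5/4$, and the K{\L} property fails for every $\alpha<5/8$.

The origin attracts a relatively open set of starting points. If $u\ne0$ and $v$ is small compared with $u^2$, one PG step sets $v=0$, and $v$ then stays zero. On that face $f=u^2+2t^2-y^2$, whose only critical point there is the origin.

(b) Let $(A,B)=(v^2,0)$. If $A>r$ in \eqref{exb}, then $t\le3A/4$. Hence $r\ge\partial_vf=u^2+4v(A-t)\ge A^{3/2}$. So the error bound holds with $\gamma=3/2$.

Start PG at $(0,v_0,0,0)$ with $v_0>0$ small. Then $u$ and $y$ stay zero. The decreasing values $(t-v^2)^2+t^2$ keep $t$ and $v$ small, so the projection is inactive and
\[
t_{k+1}=(1-4\epsilon)t_k+2\epsilon v_k^2,\qquad v_{k+1}=v_k\big(1+4\epsilon(t_k-v_k^2)\big)>0.
\]
The only fixed point is the origin, so the sequence converges to it. Since $v_{k+1}/v_k\to1$, the convergence is not linear. Thus case (c) is sharp.
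\end{example}

\begin{example}[The thresholds $2$ and $4$]\label{ex3}
We use a spiral function of the kind studied in \cite{AMA}. For $z\in\R^2$ with polar coordinates $(\rho,\vartheta)$, put $h(z)=0$ if $\rho\le1$, and
\[
h(z)=\exp(-\tau+2\sin\varphi),\qquad\tau=1/(\rho-1),\quad\varphi=\vartheta-\tau,\qquad\mbox{if }\rho>1.
\]
The function $h$ is $C^\infty$, and $h\ge\exp(-3)$ for $\rho\ge2$. For $1<\rho\le2$,
\[
\|\nabla\log h\|^2=\tau^4(1+2\cos\varphi)^2+4\rho^{-2}\cos^2\varphi\ge(1+2\cos\varphi)^2+\cos^2\varphi\ge1/5 .
\]
On $[-2,2]^3$ consider $f_1(z,y)=h(z)-y^2$ and $f_2=f_1^2$. Let $\bar x=(\bar z,0)$ with $\|\bar z\|=1$.

For either function, at nearby points with positive value we have $d\le\big||y|-\sqrt h\,\big|$. Hence $d^2\le|f_1|$ and $d^2\le\max\{h,y^2\}\le C\|\nabla f_1\|$. So $f_1$ satisfies the error bound with $\gamma=2$, and $f_2$ satisfies it with $\gamma=4$. The point $\bar x$ is a global minimizer of $f_2$. Since all derivatives of $h$ vanish at $\bar z$, the function $f_1+g$ has a model of every order there.

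Run PG on either function from $(z^0,0)$ with $0<h(z^0)<\exp(-3)$. Then $y$ stays zero and $\rho<2$, so the steps are plain gradient steps. On the segment $[x^k,x^{k+1}]$ we have
\[
\|\nabla f(x)-\nabla f(x^k)\|\le\epsilon L\|\nabla f(x^k)\|<\|\nabla f(x^k)\|.
\]
Thus $h$ decreases along the polygonal path through the iterates, and the path never reaches the unit disc. As $\nabla f(x^k)\to0$, we get $h(z^k)\to0$ and $\rho\to1$.

Suppose that the sequence converges. Then a continuous choice of $\vartheta$ along the path converges, while $\varphi\to-\infty$. Now
\[
\log h=-\vartheta+\varphi+2\sin\varphi .
\]
Each time $\varphi$ falls from $4\pi/3$ to $2\pi/3$ modulo $2\pi$, the quantity $\varphi+2\sin\varphi$ rises by $2\sqrt3-2\pi/3>0$. This eventually contradicts the monotonicity of $h$. So the sequence does not converge, and the bounds on $\gamma$ in Theorem~\ref{main}(i) and (iii) are sharp even for $C^\infty$ functions.
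\end{example}

\section{Sufficient conditions for a model of order $p$}\label{s6}
Let $\bar x$ be a proximal critical point of $F$, and put $\bar w=-\nabla f(\bar x)\in\partial_Fg(\bar x)$. We first reduce the question to a property of $g$.

\begin{proposition}\label{reduce}
Suppose that $f$ is $C^{2,1}$ near $\bar x$, and that $g$ is semialgebraic with trapezoidal order $p\le3$ at $(\bar x,\bar w)$. Then $F$ has a model of order $p$ at $\bar x$.
\end{proposition}
\begin{proof}
Let $q$ be the quadratic Taylor polynomial of $f$ at $\bar x$, and put $\Psi=g+q$ and $\phi=f-q$. Then $\|\nabla\phi(x)\|\le C\|x-\bar x\|^2$. Adding $q$ to $g$ replaces $\bar w$ by $0$, leaves $R$ unchanged, and changes $\varrho$ by a bounded factor.
\end{proof}

A Lipschitz, directionally differentiable map $P$ is {\it strongly semismooth} at $\bar z$ if
\[
P(\bar z+h)-P(\bar z)-P'(\bar z+h;h)=O(\|h\|^2).
\]
This holds everywhere for the projections onto the positive semidefinite cone \cite{SS} and the second-order cone \cite{CSS}. It also holds for the proximal map of the nuclear norm \cite{JST}, and hence for that of a group lasso penalty with disjoint groups. The proof of (i) below follows the proof that tame maps are semismooth \cite{BDL}.

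\begin{proposition}\label{classes}
Let $g$ be semialgebraic.
\begin{itemize}
\item[(i)] The function $g$ has some trapezoidal order $p>2$ at $(\bar x,\bar w)$.
\item[(ii)] It has trapezoidal order $3$ there in each of the following cases.
\begin{itemize}
\item[(a)] $g$ is piecewise quadratic.
\item[(b)] $g(x)=\kappa\sum_i|x_i|^q$ with $\kappa>0$ and rational $q\in(0,1)$.
\item[(c)] $g+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$, and for some $\lambda>0$ with $\lambda\rho<1$ the proximal map of $\lambda g$ is strongly semismooth at $\bar x+\lambda\bar w$.
\item[(d)] Near $\bar x$ we have $g=\psi\circ\Theta$, where $\psi$ is piecewise quadratic and $\Theta$ is a $C^3$ local diffeomorphism. This includes indicator functions of $C^3$ manifolds.
\end{itemize}
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $\chi(t)$ be the supremum of $|R|$ over the pairs with $\varrho=t$, and let $\chi(t)=0$ if there are none. The function $\chi$ is finite and semialgebraic. If it does not vanish near $0$, select a semialgebraic curve $(x(t),w(t))$ with $\varrho=t$ and $|R|\ge\chi(t)/2$. There are vectors $u,\zeta$, possibly zero, with
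\[
x(t)=\bar x+tu+o(t),\qquad x'(t)=u+o(1),\qquad w(t)=\bar w+t\zeta+o(t).
\]
By \eqref{chain}, the derivative of $g(x(t))-\langle\bar w,x(t)\rangle$ is $t\langle\zeta,u\rangle+o(t)$. Since $g(x(t))\to g(\bar x)$, integration gives
\[
g(x)-g(\bar x)-\langle\bar w,x-\bar x\rangle=\tfrac12t^2\langle\zeta,u\rangle+o(t^2)=\tfrac12\langle w-\bar w,x-\bar x\rangle+o(t^2).
\]
So $\chi(t)=o(t^2)$, and its Puiseux expansion gives $\chi(t)=O(t^p)$ with $p>2$.

(ii) Case (a) is Lemma~\ref{plq}(i).

In case (b), the derivative of $|x_i|^q$ is unbounded near $0$. For small $\varrho$ we therefore have $x_i=0$ whenever $\bar x_i=0$. In the remaining coordinates $g$ is smooth, and the trapezoidal rule has cubic error.

In case (c), let $P$ be the proximal map and $E$ the Moreau envelope with parameter $\lambda$. Then $\nabla E=(I-P)/\lambda$. For $w\in\partial_Fg(x)$ and $z=x+\lambda w$ we have
\[
P(z)=x,\qquad\nabla E(z)=w,\qquad E(z)=g(x)+\tfrac\lambda2\|w\|^2.
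\]
Put $\bar z=\bar x+\lambda\bar w$ and $h=z-\bar z$, so that $\|h\|\le C\varrho$. By strong semismoothness, the map $t\mapsto(\nabla E(\bar z+th)-\bar w)/t$ has derivative $O(\|h\|^2)$ almost everywhere on $(0,1]$. Hence $\nabla E(\bar z+th)=\bar w+t(w-\bar w)+O(\|h\|^2)$. Integration gives
\[
E(z)-E(\bar z)=\tfrac12\langle w+\bar w,h\rangle+O(\|h\|^3).
\]
Subtracting $\frac\lambda2(\|w\|^2-\|\bar w\|^2)$ from both sides yields $R=O(\varrho^3)$.

In case (d), write $w=\nabla\Theta(x)^T\mu$ and $\bar w=\nabla\Theta(\bar x)^T\bar\mu$. Then $\mu\in\partial_F\psi(\Theta(x))$ and $\|\mu-\bar\mu\|\le C\varrho$. With $h=x-\bar x$ and $Q=\frac12\nabla^2\Theta(\bar x)[h,h]$,
\[
\Theta(x)-\Theta(\bar x)=\nabla\Theta(\bar x)h+Q+O(\varrho^3)=\nabla\Theta(x)h-Q+O(\varrho^3).
\]
Lemma~\ref{plq}(i) gives $g(x)-g(\bar x)=\frac12\langle\mu+\bar\mu,\Theta(x)-\Theta(\bar x)\rangle$. Pairing $\bar\mu$ with the first expansion and $\mu$ with the second, we get $R=\frac12\langle\bar\mu-\mu,Q\rangle+O(\varrho^3)=O(\varrho^3)$.
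\end{proof}

Combining these propositions with Theorems~\ref{iff} and~\ref{main} and Corollary~\ref{KL} gives the form of the result announced in the abstract.

\begin{corollary}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\bar x$ be an accumulation point of a VBPG sequence. Suppose that $f$ is $C^{2,1}$ near $\bar x$ and that $g$ is as in Proposition~\ref{classes}(ii). Then $\{F(x^k)\}$ converges $Q$-linearly and $\{x^k\}$ converges $R$-linearly under any one of the following conditions.
\begin{itemize}
\item[(i)] The level-set subdifferential EB holds at $\bar x$ with an exponent $\gamma<4/3$.
\item[(ii)] The K{\L} property holds at $\bar x$ with an exponent $\alpha<2/3$.
\item[(iii)] $x^k\to\bar x$ and $\liminf_kk\|x^k-\bar x\|=0$.
\end{itemize}
By Example~\ref{ex1}, neither $\gamma=4/3$ nor $\alpha=2/3$ is sufficient.
\end{corollary}

\end{document}
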